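# How Much Lies Beyond Mixtures and Products? The Likelihood Curves of Generalized-Mean Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

An ensemble of densities can be pooled with the normalized generalized mean of any order $r\in[-\infty,+\infty]$. Its log-likelihood gain over the average member is then a curve $\Gamma(r)$. It is known that this curve is nonnegative on $[0,1]$, and experiments suggest that it has a single peak. We determine which curves can occur. Every gain curve satisfies
$$\int_0^1(1-r)\,\big|(r\Gamma(r))''\big|\,\mathrm dr\;\le\;\Gamma(0)+\Gamma(1),$$
and there is no other constraint: every continuous function obeying this inequality is a uniform limit of gain curves, even with calibrated members. We also find the exact exponential rate of the ensemble size needed to produce a given smooth curve. Two consequences concern the choice of $r$. First, no order in $[0,1]$ gains more than the product and the mixture together, so one of them achieves half of the best such gain, and the factor one half is optimal. Second, three calibrated binary classifiers already produce every shape on a bounded range of orders, up to scale and offset.

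## 1 Introduction

An ensemble of probabilistic models needs a rule for merging its predictions. The usual choices are the mixture and the normalized product. They are the cases $r=1$ and $r=0$ of the normalized generalized mean of order $r$ (Cooke, 1991; Amari, 2007), a family that runs from minimum pooling to maximum pooling.

Razafindralambo et al. (2026) examined this family through log-likelihood. They proved that every order in $[0,1]$ does at least as well as the average member at every data point, and that every other order can fail to do so. On Deep Ensembles they found U-shaped cross-entropy curves, with the best order sometimes inside $[0,1]$ and sometimes near $1.4$. They left the location of the best order as an open direction.

These guarantees concern one order at a time, whereas choosing $r$ means comparing orders on the same data. Does the performance of the mixture and the product say anything about the other orders? Is the U-shape forced? Both are instances of a single question: **which functions of $r$ can be the log-likelihood curve of an ensemble?**

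In this work we answer this question, up to uniform approximation.

- We prove in Section 3.1 that the gains at $r=0$ and $r=1$ bound how much the curve can bend between them. The known guarantee on $[0,1]$ is one consequence.
- We show in Section 3.2 that this inequality is the only constraint. In particular, the curve is arbitrary outside $[0,1]$.
- We give in Section 3.3 an explicit quantity $S(\gamma)$ such that producing the curve $N\gamma$ takes $e^{NS(\gamma)+o(N)}$ members.
- We derive in Section 4 a sharp factor-two bound on the benefit of tuning $r$ in $[0,1]$, and show that the U-shape can fail in every way with three binary classifiers.

## 2 Background and notations on gain curves

Write $\overline{\mathbb R}=[-\infty,+\infty]$, a compact interval. Uniform convergence and closures refer to the supremum norm on $\overline{\mathbb R}$ unless stated otherwise.

### 2.1 Generalized means and their gain

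For $a\in(0,\infty)^k$ let $M_r(a)=(\frac1k\sum_i a_i^r)^{1/r}$. It extends continuously to $r=0,-\infty,+\infty$ as the geometric mean, the minimum and the maximum. For positive densities $p=(p^{(1)},\dots,p^{(k)})$ on a space $\mathcal X$, set
$$Z_r=\int_{\mathcal X}M_r(p(x))\,\mathrm dx\in(0,k],\qquad \mathring p_r(x)=\frac{M_r(p(x))}{Z_r}.$$

**Definition 2.1 (Task and gain curve).** An *example* is a pair $(p,x)$, made of $k$ predictions and a test point. A *task* is the law of a random example $(p,X)$. Its *gain curve* is
$$\Gamma(r)=\mathbb E\Big[\log\mathring p_r(X)-\frac1k\sum_{i=1}^k\log p^{(i)}(X)\Big].$$
A task is *finite* if $\mathcal X$ is a finite set of labels and the law has finite support. We write $\mathcal G_k$ for the set of gain curves of finite tasks with $k$ members.

The randomness of $p$ accounts for both the input and the training procedure. The test cross-entropy is a constant minus $\Gamma(r)$. Curves in $\mathcal G_k$ are continuous on $\overline{\mathbb R}$ and smooth on $\mathbb R$. The members of a finite task are *calibrated* if $\mathbb P(X=x\mid p^{(i)})=p^{(i)}(x)$ for all $i$ and $x$.

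The set $\mathcal G_k$ contains $0$, since members that agree gain nothing. It is convex, since tasks can be mixed. To mix tasks with different numbers of labels, first split labels into equally likely halves, which leaves gains unchanged.

### 2.2 Two classical convexity properties

The gain of a single example is
$$\Gamma=f-z,\qquad f(r)=\log\frac{M_r(p(x))}{M_0(p(x))},\qquad z(r)=\log Z_r, \tag{1}$$
where $f(0)=0$ and $z(1)=0$.

**Lemma 2.1 (Convexity in the order; Hardy et al., 1952; Gallager, 1965).** The functions $f$ and $z$ are continuous and nondecreasing. The function $rf(r)$ is convex on $\mathbb R$, and $rz(r)$ is convex on $[0,\infty)$. If $\mathcal X$ is finite, then $r^2f'(r)$ and $r^2z'(r)$ take values in $[0,\log k]$.

*Proof.* Monotonicity is the power mean inequality, and continuity of $z$ follows from dominated convergence. The function $rf(r)$ is a centered cumulant generating function, hence convex.

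Let $r=\theta r_1+(1-\theta)r_2$ with $r_1,r_2>0$ and $\theta\in(0,1)$, and put $\alpha=\theta r_1/r$. Convexity of $r\log M_r$ gives $M_r\le M_{r_1}^\alpha M_{r_2}^{1-\alpha}$. Hölder's inequality then gives $Z_r\le Z_{r_1}^\alpha Z_{r_2}^{1-\alpha}$, which is the convexity of $rz(r)$.

Finally, $r^2\partial_r\log M_r(a)=\sum_iw_i\log(kw_i)\in[0,\log k]$, where $w_i=a_i^r/\sum_ja_j^r$. This bounds $r^2f'$. It also bounds $r^2z'$, which is the average of these quantities over labels drawn from $\mathring p_r$. ∎

We will often use the identity
$$(r^2h')'=r\,(rh)''. \tag{2}$$

### 2.3 Related work

The closest work is Razafindralambo et al. (2026), which also uses the splitting (1) to prove $\Gamma\ge0$ on $[0,1]$. Safont et al. (2019) learn the parameter of a related pooling family from data, and Chan et al. (2026) compare several orders for language models. Mattei and Garreau (2025) and Barczy and Páles (2026) study the expected loss as a function of the ensemble size, with the pooling rule held fixed.

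The two terms of (1) are familiar separately. The first is a normalized cumulant generating function; mixtures of such functions over $r$ are the monotone additive statistics of Mu et al. (2024). The second is, up to sign, Gallager's function $E_0(\rho)$ at $\rho=1/r-1$, and his concavity theorem is the convexity statement for $z$ in Lemma 2.1.

Our question is in the style of joint-range problems for entropies and divergences (Harremoës, 2009; Harremoës and Vajda, 2011). Linden et al. (2013) show that certain Rényi entropies obey no unexpected inequalities, and Chen et al. (2021) show that generalization curves can be given prescribed shapes. Our constructions use standard devices: Laplace's principle, dilution and tensorization. To our knowledge, the set of gain curves has not been described before.

## 3 Characterization of gain curves

We first establish the inequality, then show that it is complete, and finally account for the number of members. The constructions are given in the appendices.

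### 3.1 What does every gain curve satisfy?

We define the left-hand side of the inequality without assuming smoothness. Given a function $\gamma$ and a partition $\pi:0=r_0<\dots<r_n=1$, put
$$d_0=\gamma(0),\qquad d_j=\frac{r_j\gamma(r_j)-r_{j-1}\gamma(r_{j-1})}{r_j-r_{j-1}}\quad(1\le j\le n).$$

**Definition 3.1 (Bending).** The *bending* of $\gamma$ is $B(\gamma)=\sup_\pi B_\pi(\gamma)$, where
$$B_\pi(\gamma)=\sum_{j=0}^{n-1}(1-r_j)\,|d_{j+1}-d_j|.$$

Each $B_\pi$ is a seminorm. For $\gamma\in C^2[0,1]$,
$$B(\gamma)=\int_0^1(1-r)\,|(r\gamma)''|\,\mathrm dr .$$
Indeed, $d_{j+1}-d_j=\int_0^1\psi_j\,(r\gamma)''\,\mathrm dr$, where $\psi_j$ is the hat function of the partition at $r_j$. Since $\sum_j(1-r_j)\psi_j(r)=1-r$, each $B_\pi(\gamma)$ is at most the integral. It converges to the integral as the mesh tends to zero.

**Theorem 3.1 (Bending inequality).** The gain curve of any task with $\Gamma(0)$ and $\Gamma(1)$ finite satisfies
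$$B(\Gamma)\le\Gamma(0)+\Gamma(1). \tag{3}$$

*Proof.* For any function $h$, summation by parts gives
$$\sum_{j=0}^{n-1}(1-r_j)(d_{j+1}-d_j)=h(1)-h(0).$$
If $h$ is nondecreasing and $rh(r)$ is convex on $[0,1]$, then $d_0\le d_1\le\dots\le d_n$, so $B_\pi(h)=h(1)-h(0)$. By Lemma 2.1 this applies to both $f$ and $z$. For a single example we therefore have
$$B_\pi(\Gamma)\le B_\pi(f)+B_\pi(z)=f(1)-z(0)=\Gamma(1)+\Gamma(0).$$
Monotonicity of $f$ and $z$ also bounds the gain of the example on $[0,1]$ between $0$ and this sum, so all expectations are finite. Taking expectations and using the convexity of $B_\pi$ finishes the proof. ∎

The partition $\{0,r,1\}$ gives $|\Gamma(r)-\Gamma(0)|+|\Gamma(1)-\Gamma(r)|\le\Gamma(0)+\Gamma(1)$. Hence
$$0\le\Gamma(r)\le\Gamma(0)+\Gamma(1)\qquad(0\le r\le1). \tag{4}$$
The lower bound is the "wisdom of crowds" theorem of Razafindralambo et al. (2026). The upper bound limits what intermediate orders can add.

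For smooth curves, (3) has a useful second form. With $\theta=\log\frac r{1-r}$, the bending is the total variation of $\Gamma+\mathrm d\Gamma/\mathrm d\theta$, because $(\Gamma+r(1-r)\Gamma')'=(1-r)(r\Gamma)''$. The constraint is thus invariant under translations of $\theta$. It distinguishes the mixture and the product, and no order between them.

### 3.2 Is there any other constraint?

Inequality (3) does not involve orders outside $[0,1]$, and it makes no use of the quality of the members. Neither omission loses anything.

**Theorem 3.2 (The bending inequality is complete).** A continuous function $\gamma:\overline{\mathbb R}\to\mathbb R$ is a uniform limit of gain curves of finite tasks if and only if
$$B(\gamma)\le\gamma(0)+\gamma(1).$$
The approximating ensembles can be chosen with calibrated members, drawn independently from a common pool of predictors.

The proof is in Appendix B. It splits $r\gamma(r)$ into a convex part and a concave part. The first is produced by disagreement on the true label. The second is produced by disagreement on the other labels, which acts only through $Z_r$.

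In particular, a gain curve on $[0,1]$ can be continued in any continuous way on either side, up to an arbitrarily small error. Validation results for all the safe orders therefore imply no bound, upper or lower, on the gain at a single other order, unless more is known about the ensemble.

### 3.3 How many members does a curve require?

The ensembles in Theorem 3.2 may be large. To measure how large, let $\gamma$ be continuous on $\overline{\mathbb R}$ and $C^2$ on $\mathbb R$. Put $c(r)=r^2\gamma'(r)$ and
$$S(\gamma)=\max\Big\{\int_0^\infty(c')_+\,,\ \int_0^\infty(c')_-\,,\ \sup_{r\le0}|c(r)|\,,\ \sup_{r\le t\le0}\big(c(t)-c(r)\big)\Big\},$$
where $u_\pm=\max(\pm u,0)$.

**Theorem 3.3 (Exact exponent of the ensemble size).** Let $\gamma$ be as above.

1. Every $\Gamma\in\mathcal G_k$ satisfies $S(\Gamma)\le\log k$.
2. There are $\Gamma_k\in\mathcal G_k$ with $\Gamma_k/\log k\to\gamma$ uniformly if and only if $\gamma$ satisfies (3) and $S(\gamma)\le1$.
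3. Suppose $\gamma$ satisfies (3) and $0<S(\gamma)<\infty$. As $N\to\infty$, reproducing $N\gamma$ with uniform error $o(N)$ requires at least $e^{NS(\gamma)-o(N)}$ members, and $\lceil e^{NS(\gamma)}\rceil$ members suffice.

The proof is in Appendix C. The formula treats the two half-lines differently. At positive orders, every rise and fall of $c$ draws on a total budget of $\log k$. At negative orders, only the amplitude of $c$ is limited.

Part 1 also shows that a small ensemble cannot produce many large oscillations at positive orders. Suppose $\Gamma\in\mathcal G_k$ alternately rises and falls by at least $\delta$ on $n$ consecutive intervals of $[\rho,+\infty]$, where $\rho>0$. Their lengths $\ell_j$ in the variable $1/r$ sum to at most $1/\rho$. By the mean value theorem, $c$ takes values of alternating signs and of size at least $\delta/\ell_j$ in these intervals. Since $c(0)=0$, its total rise or its total fall is at least $\sum_j\delta/\ell_j\ge\delta\rho n^2$. Therefore
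$$n\le\sqrt{\log k/(\delta\rho)}.$$

## 4 Consequences for the choice of the order

### 4.1 Mixtures and products secure half of the best safe gain

By (4), the better of $r=0$ and $r=1$ achieves at least half of $\max_{[0,1]}\Gamma$. The same fraction can be obtained without validation data, and it cannot be improved. Write $\Gamma_x$ for the gain curve of the example $(p,x)$.

**Theorem 4.1 (The factor one half).**

1. The density $q=\frac12(\mathring p_0+\mathring p_1)$ satisfies, at every point $x$,
$$\log q(x)-\frac1k\sum_{i=1}^k\log p^{(i)}(x)\ \ge\ \frac12\max_{r\in[0,1]}\Gamma_x(r).$$
2. For every $\beta>\frac12$ there are two binary classifiers for which no distribution $q$ satisfies this inequality at both labels with $\beta$ in place of $\frac12$.
3. For every finite set of orders $F\subset\overline{\mathbb R}$ and every $\varepsilon>0$, some finite task has $\max_F\Gamma\le1+\varepsilon$ and $\max_{[0,1]}\Gamma\ge2-\varepsilon$.

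*Proof.* (1) By concavity of the logarithm, the left-hand side is at least $\frac12(\Gamma_x(0)+\Gamma_x(1))$. Apply (4).

(2) Let the two members give probabilities $\eta(1+t)$ and $\eta(1-t)$ to the first label, and put $g=\sqrt{1-t^2}$. As $\eta\to0$, the geometric means at the two labels are $\eta g$ and $1-\eta+O(\eta^2)$. Thus $Z_0=1-\eta(1-g)+O(\eta^2)$.

Competing with $r=1$ at the first label requires $q(1)\ge\eta g^{1-\beta}$. Competing with $r=0$ at the second requires $q(2)\ge1-\eta+\beta\eta(1-g)+O(\eta^2)$. Hence
$$q(1)+q(2)\ge1+\eta\big[g^{1-\beta}-1+\beta(1-g)\big]+O(\eta^2).$$
The bracket equals $(2\beta-1)(1-g)+O((1-g)^2)$, so it is positive for small $t>0$. For small $\eta$ the total mass then exceeds one.

(3) For $0<s<1$ let $u_s(r)=\frac{1-s/r}{1-s}$ when $r\ge s$, and $u_s(r)=0$ otherwise. This function is nondecreasing and $ru_s$ is convex, so $B(u_s)=u_s(1)-u_s(0)=1$.

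The function $\gamma_t=1+u_{t^2}-u_t$ thus has $B(\gamma_t)\le2=\gamma_t(0)+\gamma_t(1)$. As $t\downarrow0$, we have $\gamma_t(r)\to1$ for every fixed $r\in\overline{\mathbb R}$, while $\gamma_t(t)=1+\frac1{1+t}\to2$. Apply Theorem 3.2. ∎

Part 3 says that, in the worst case, no fixed grid of orders improves on the grid $\{0,1\}$.

### 4.2 Is the curve U-shaped?

Theorem 3.3 limits the height of the oscillations of a small ensemble. It does not limit their number, and the location of the best order depends only on the shape of the curve. That shape turns out to be arbitrary in a very small setting.

**Theorem 4.2 (Three binary classifiers give every shape).** Fix $k\ge3$ and $R>0$. For every continuous $\gamma:[-R,R]\to\mathbb R$ and every $\varepsilon>0$, there are a finite task with two labels and $k$ calibrated members, and constants $\alpha>0$ and $\beta\in\mathbb R$, such that
$$\sup_{|r|\le R}|\alpha\Gamma(r)+\beta-\gamma(r)|\le\varepsilon .$$
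This is false for $k=2$, whatever the number of labels.

The proof is in Appendix D. With three calibrated binary classifiers, the cross-entropy can therefore have any number of local minima. Its minimizers over $[-R,R]$ can be confined to any prescribed open subinterval, including one of negative orders.

## 5 Conclusion

Up to uniform approximation, the likelihood curves of generalized-mean ensembles are described by one inequality, which involves only the orders between the product and the mixture. It contains the known guarantee on $[0,1]$, and it shows that tuning $r$ in this interval can at most double the gain of the better classical rule. Outside the interval, any universal constraint must depend on further information, such as the number of members. A general prediction of the optimal order will need assumptions beyond calibration and independent sampling of the members.

Our description of $\mathcal G_k$ is exact only at the scale $\log k$. Determining this set for a fixed $k$, or the curves of a restricted family such as Gaussian members, remains open.

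---

# Supplementary Material

Appendix A contains three constructions. Appendices B, C and D use them to prove Theorems 3.2, 3.3 and 4.2.

We use Pólya's elementary criterion: if nondecreasing functions on $\overline{\mathbb R}$ converge to a continuous function on a dense set containing $\pm\infty$, then they converge uniformly.

## A Building ensembles

### A.1 Generalized means with a prescribed profile

Call $h:\overline{\mathbb R}\to\mathbb R$ *admissible* if it is continuous, $h(0)=0$, the function $rh(r)$ is convex on $\mathbb R$, and $r^2h'(r)\le1$ wherever the derivative exists. Such an $h$ is nondecreasing, being the slope of a chord of a convex function.

**Lemma A.1 (Prescribed profile).** If $h$ is admissible, there are $a^{(k)}\in(0,\infty)^k$ such that $\log M_r(a^{(k)})/\log k\to h(r)$ uniformly.

*Proof.* Put $K(r)=rh(r)$. Suppose first that
$$K(r)=\max\{0,\ A_1r-D_1,\ \dots,\ A_mr-D_m\},\qquad 0<D_l\le1. \tag{5}$$
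For large $k$, give $a^{(k)}$ a block of $\lceil k^{1-D_l}\rceil$ entries equal to $k^{A_l}$ for each $l$. Set the remaining $k-o(k)$ entries to $1$. Then
$$\tfrac12k^{K(r)}\le\frac1k\sum_i(a_i^{(k)})^r\le(2m+1)k^{K(r)}.$$
This gives convergence at every real $r\neq0$. At $\pm\infty$, the largest and smallest entries give equality. Pólya's criterion applies.

For general $h$, we have $K(0)=K'(0)=0$ and $K\ge0$. At a point $s\ne0$ of differentiability, the tangent to $K$ is $Ar-D$ with $D=s^2h'(s)\in[0,1]$. If $D=0$, this tangent supports $K$ at the origin, so it is the zero function.

Take a dense sequence of such points, and let $K_m$ be the maximum of $0$ and the first $m$ tangents. Then $K_m$ has the form (5) and $0\le K_m\le K$. The nondecreasing function $h_m=K_m/r$ agrees with $h$ at the first $m$ points. It also converges to $h$ at $\pm\infty$, by monotonicity and the continuity of $h$. Hence $h_m\to h$ uniformly, and a diagonal argument concludes. ∎

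### A.2 Decoupling the true label from the normalization

**Lemma A.2 (Decoupling).** Let $k\ge2$, $\sigma\ge0$ and $a,b_1,\dots,b_J\in(0,\infty)^k$. The closure $\overline{\mathcal G_k}$ contains the function
$$r\mapsto\sigma+\log\frac{M_r(a)}{M_0(a)}-\log\frac{\sum_jM_r(b_j)}{\sum_jM_1(b_j)}.$$

*Proof.* Rescale the $b_j$ by a common factor so that $k\sum_jM_1(b_j)=1$. Use the labels $\star$ and $(j,l)$, for $1\le j\le J$ and $l\in\mathbb Z/k\mathbb Z$. For small $\eta>0$, define
$$p^{(i)}(\star)=\eta a_i,\qquad p^{(i)}(j,l)=(1-\eta a_i)\,b_{j,\,i+l},$$
with indices taken modulo $k$. These are positive probability vectors. The mean $M_r$ is symmetric, homogeneous and monotone in its arguments, so
$$Z_r=(1+O(\eta))\,k\sum_jM_r(b_j)$$
uniformly in $r$. With test label $\star$, letting $\eta\to0$ proves the case $\sigma=0$.

Taking $J=1$ and $b_1=a$ gives the constant $\log(M_1(a)/M_0(a))$, which can be any nonnegative number. By convexity of $\overline{\mathcal G_k}$, we may mix the curve for $\sigma=0$ with the constant $\sigma/w$, giving the latter weight $w$. Let $w\to0$. ∎

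### A.3 Calibration and independence

**Lemma A.3 (Calibration costs nothing).** Let $\Gamma$ be the gain curve of a finite task.

1. For all large integers $n$, the function $\Gamma/n$ is the gain curve of a finite task with calibrated members, the same labels and the same number of members.
2. $\Gamma$ itself is the gain curve of a finite task with calibrated members.
3. $\Gamma$ is a uniform limit of gain curves of finite tasks whose members are calibrated and drawn independently from a common pool.

*Proof.* (1) Permute the members uniformly at random, which preserves $\Gamma$. The law $m(q,x)=\mathbb P(p^{(i)}=q,\ X=x)$ is now independent of $i$. Let $m(q)$ be its first marginal, and take $1/n$ smaller than every predicted probability $q(x)$ that occurs.

Multiply the original law by $1/n$. Add each consensus example $((q,\dots,q),x)$ with mass
$$m(q)q(x)-m(q,x)/n\ \ge\ 0.$$
The total mass is one, and now $\mathbb P(p^{(i)}=q,\ X=x)=m(q)q(x)$. The members are therefore calibrated. The added examples have zero gain, so the new curve is $\Gamma/n$.

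(2) Take $n$ independent examples $(p_t,X_t)$ from the task in part 1. Use the test label $(X_1,\dots,X_n)$ and the $k^n$ members $p_1^{(i_1)}\otimes\dots\otimes p_n^{(i_n)}$. A product distribution determines its factors, so these members are calibrated by independence. Both $M_r$ and $Z_r$ factorize, so the gains add up to $\Gamma$.

(3) Draw $L$ member indices uniformly with replacement from the task in part 2, independently of the example. Each resulting member is calibrated. As $L\to\infty$, the empirical frequencies of the indices converge almost surely to the uniform distribution. The corresponding weighted means converge to $M_r$ at every order, hence uniformly by Pólya's criterion. The gains are uniformly bounded, so dominated convergence gives uniform convergence of their expectations. ∎

## B Proof of Theorem 3.2

Necessity follows from Theorem 3.1, since each $B_\pi$ is continuous under uniform convergence. For sufficiency, let $\gamma$ satisfy (3).

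**Interpolation.** Choose a finite symmetric grid of nonzero real numbers that contains $1$. Denote its points in $(0,1]$ by $r_1<\dots<r_n=1$, with $n\ge2$. Define $\tilde\gamma$ as follows:

- it equals $\gamma(r_1)$ on $[-r_1,r_1]$, and equals $\gamma$ at the other grid points;
- it is affine in $1/r$ between consecutive grid points of the same sign;
- it is constant beyond the extreme grid points.

By uniform continuity of $\gamma$ on $\overline{\mathbb R}$, a suitable grid makes $\tilde\gamma$ as close to $\gamma$ as desired. It suffices to approximate $\tilde\gamma$.

**Splitting.** The function $r(\tilde\gamma(r)-\gamma(r_1))$ is continuous and piecewise linear, and it vanishes on $[-r_1,r_1]$. Separating its upward and downward changes of slope writes it as $K_+-K_-$. Here $K_\pm$ are convex and piecewise linear, and vanish on $[-r_1,r_1]$. Put $h_\pm=K_\pm/r$, with $h_\pm(0)=0$. For a large constant $C$, both $h_\pm/C$ are admissible. Moreover,
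$$\tilde\gamma=\sigma+h_+-(h_--h_-(1)),\qquad \sigma=\gamma(r_1)-h_-(1).$$

We check that $\sigma\ge0$. For $1\le j<n$, the change of slope at $r_j$ is the quantity $d_{j+1}-d_j$ of Section 3.1, computed for $\gamma$ and the partition $\pi=\{0,r_1,\dots,r_n\}$. Therefore
$$h_+(1)+h_-(1)=B_\pi(\gamma)-|\gamma(r_1)-\gamma(0)|\le\gamma(r_1)+\gamma(1),$$
by (3). Also $h_+(1)-h_-(1)=\gamma(1)-\gamma(r_1)$. Subtracting gives $h_-(1)\le\gamma(r_1)$.

**Realization.** Apply Lemma A.1 to $h_+/C$ and $h_-/C$, obtaining vectors $a^{(k)}$ and $b^{(k)}$. Lemma A.2, with $J=1$ and the constant $\sigma\log k/C$, gives an element of $\overline{\mathcal G_k}$ of the form
$$\frac{\log k}{C}\,\tilde\gamma+o(\log k),$$
uniformly in $r$. For large $k$ we may multiply it by $C/\log k\le1$, since $\overline{\mathcal G_k}$ is convex and contains $0$. The resulting curves converge uniformly to $\tilde\gamma$. Lemma A.3 gives the last assertion of the theorem. ∎

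## C Proof of Theorem 3.3

### C.1 Lower bounds on the ensemble size

Let $\Gamma\in\mathcal G_k$. Averaging (1) over examples gives $r^2\Gamma'=\varphi-\zeta$, where $\varphi=\mathbb E[r^2f']$ and $\zeta=\mathbb E[r^2z']$. By Lemma 2.1 and (2):

- both functions take values in $[0,\log k]$;
- both are nondecreasing on $[0,\infty)$;
- $\varphi$ is nonincreasing on $(-\infty,0]$.

These properties bound each of the four terms of $S(\Gamma)$ by $\log k$. This proves part 1.

Next, $S$ is lower semicontinuous under uniform convergence. Each of its terms is a supremum of finite linear combinations of values of $c$ at distinct nonzero points. For example, the first is the supremum of $\sum_j(c(t_j)-c(s_j))$ over $0<s_1<t_1<s_2<\cdots$.

Replace each value of $c$ by its average, with weight $r^{-2}$, over a small interval $[s,t]$ that avoids $0$. This average is
$$\frac{\gamma(t)-\gamma(s)}{1/s-1/t}.$$
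If the intervals are disjoint, the new combination is an average of combinations of the old type. It converges to the original one as the intervals shrink. The supremum is thus unchanged, and $S$ is a supremum of continuous functionals of $\gamma$.

It follows that if $\Gamma_N\in\mathcal G_{k_N}$ and $\Gamma_N/N\to\gamma$ uniformly, then $\liminf(\log k_N)/N\ge S(\gamma)$. The same argument, with Theorem 3.1, gives necessity in part 2.

### C.2 Attaining the bound

Assume that $\gamma$ satisfies (3) and $S(\gamma)\le1$. Define
$$\varphi(r)=\int_0^r(c')_+\quad(r\ge0),\qquad \varphi(r)=\max_{r\le t\le0}c(t)\quad(r\le0),\qquad \zeta=\varphi-c.$$
Since $c(0)=0$ and $S(\gamma)\le1$, both functions take values in $[0,1]$. Both are continuous, and nondecreasing on $[0,\infty)$, while $\varphi$ is nonincreasing on $(-\infty,0]$. By (2), both are $O(r^2)$ near zero.

**The true label.** Let $f(r)=\int_0^r\varphi(t)t^{-2}\,\mathrm dt$. This function is continuous on $\overline{\mathbb R}$ and $C^1$ away from zero. The derivative $(rf)'=f+\varphi/r$ is continuous at zero. By (2), understood in the sense of distributions, it is nondecreasing on each half-line. Thus $f$ is admissible.

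Fubini's theorem and the identity $\int_0^1(1-s)(s\gamma)''\,\mathrm ds=\gamma(1)-\gamma(0)$ give
$$f(1)=\int_0^1(1-s)\big((s\gamma)''\big)_+\,\mathrm ds=\frac{B(\gamma)+\gamma(1)-\gamma(0)}2\le\gamma(1).$$
Put $\sigma=\gamma(1)-f(1)\ge0$ and $z=\sigma+f-\gamma$. Then $z(1)=0$ and $r^2z'=\zeta$ for $r\neq 0$.

**The normalization.** The function $rz(r)$ need not be convex at negative orders, so we express $z$ as a supremum. For real $t<0$ define
$$g_t(r)=\begin{cases}z(t)+1/t-1/r,& r\le t,\\ z(t),& t\le r\le0,\\ z(t)+z(r)-z(0),& r\ge0.\end{cases}$$
The function $g_t-z(t)$ is admissible. Indeed, its product with $r$ is $(r/t-1)_+$ on the negative half-line. On the positive half-line, that product is convex with slope zero at the origin, because $\zeta$ is nondecreasing there. The bound on the derivative follows from $\zeta\le1$.

The bounds $0\le\zeta\le1$ also give $g_t\le z$ everywhere. Moreover $\sup_tg_t=z$: take $t=r$ for real $r<0$, let $t\uparrow0$ for $r\ge0$, and let $t\to-\infty$ for $r=-\infty$. Fix $\varepsilon>0$. By compactness, there are $t_1,\dots,t_J$ with
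$$z-\varepsilon\le\max_jg_{t_j}\le z\quad\text{on }\overline{\mathbb R}.$$

Apply Lemma A.1 to $g_{t_j}-z(t_j)$, and multiply the resulting vector by $k^{z(t_j)}$ to obtain $b_j^{(k)}$. Since $J$ is fixed,
$$\frac1{\log k}\log\sum_jM_r(b_j^{(k)})\longrightarrow\max_jg_{t_j}(r)$$
uniformly. Let $a^{(k)}$ be the vectors that Lemma A.1 gives for $f$. Lemma A.2, with the constant $\sigma\log k$, now yields an element of $\overline{\mathcal G_k}$ within $(\varepsilon+o(1))\log k$ of
$$(\sigma+f-z)\log k=\gamma\log k .$$
Since $\varepsilon$ is arbitrary, part 2 follows. Applying it to $\gamma/S(\gamma)$ with $k=\lceil e^{NS(\gamma)}\rceil$ completes part 3. ∎

## D Proof of Theorem 4.2

Let $\mathcal C$ be the closure in $C[-R,R]$ of the functions $\alpha\Gamma+\beta$, where $\alpha>0$, $\beta\in\mathbb R$, and $\Gamma$ comes from a finite binary task with $k$ members. By Lemma A.3(1), requiring calibration does not change this set. It is a closed convex cone containing the constants.

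Suppose $\mathcal C\neq C[-R,R]$. By the Hahn–Banach theorem, there is a nonzero finite signed measure $\lambda$ on $[-R,R]$ with $\int\psi\,\mathrm d\lambda\ge0$ for all $\psi\in\mathcal C$. In particular, $\lambda$ has total mass zero.

**Two families of curves.** Fix $a\in(0,\infty)^k$ and let $p^{(i)}=(\eta a_i,\,1-\eta a_i)$. Uniformly for $|r|\le R$, as $\eta\to0$,
$$M_r(1-\eta a)=1-\eta M_1(a)+O(\eta^2),\qquad Z_r=1+\eta\big(M_r(a)-M_1(a)\big)+O(\eta^2).$$
The gain at the first label tends to $\log(M_r(a)/M_0(a))$. The gain at the second, divided by $\eta$, tends to $M_1(a)-M_r(a)$. Hence, for every $a$,
$$\int\log M_r(a)\,\mathrm d\lambda(r)\ \ge\ 0\ \ge\ \int M_r(a)\,\mathrm d\lambda(r). \tag{6}$$

**The first nonzero moment.** Polynomials are dense in $C[-R,R]$, so there is a least $j\ge1$ with $m_j=\int r^j\,\mathrm d\lambda\ne0$. Take $a=(e^t,1,\dots,1)$, and let $\kappa_n$ be the cumulants of a Bernoulli variable with mean $1/k$. For small $t$, uniformly in $|r|\le R$,
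$$\log M_r(a)=\sum_{n\ge1}\frac{\kappa_n}{n!}\,r^{n-1}t^n .$$
Exponentiate this series. For $n\ge1$, the coefficient of $t^n$ in $M_r(a)$ is $\kappa_nr^{n-1}/n!$ plus a polynomial in $r$ of degree at most $n-2$. Both integrals in (6) therefore equal
$$\frac{\kappa_{j+1}\,m_j}{(j+1)!}\,t^{j+1}+O(t^{j+2}).$$
If $\kappa_{j+1}\ne0$, they have the same strict sign for small $t>0$, which contradicts (6).

**No cumulant vanishes.** Let $L(s)=\log\frac{e^s+k-1}k$ and $u=e^s/(k-1)$, so that $L'=u/(1+u)$. By induction, for $n\ge2$,
$$L^{(n)}=\frac{uP_n(u)}{(1+u)^n},\qquad P_2=1,\qquad P_{n+1}=(1+u)(P_n+uP_n')-nuP_n .$$
These are the Eulerian polynomials evaluated at $-u$. The recursion shows that $P_n$ has integer coefficients, degree $n-2$, constant term $1$ and leading coefficient $(-1)^n$. Its only possible rational roots are $\pm1$.

At $s=0$ we have $u=1/(k-1)$, which lies in $(0,1)$ when $k\ge3$. Thus $\kappa_n=L^{(n)}(0)\ne0$ for all $n\ge2$. This completes the contradiction, so $\mathcal C=C[-R,R]$.

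**Two members.** When $k=2$ we have $M_rM_{-r}=M_0^2$. Hence $f$ in (1) is odd, and the Cauchy–Schwarz inequality gives $Z_0^2\le Z_rZ_{-r}$. Every gain curve then satisfies
$$\Gamma(r)+\Gamma(-r)\le2\Gamma(0).$$
This property is preserved by positive scaling, adding constants and taking limits. It fails for $\gamma(r)=r^2$. ∎
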